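\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Exhaustive Pattern Learning is Maximum Likelihood up to Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exhaustive pattern learning (EPL) estimates a grammar by counting all overlapping patterns of up to $d$ words. \citet{Shen11} showed, in the limit and under two assumptions on the data, that EPL agrees with an ensemble of maximum likelihood grammars up to a factor exponentially small in the length of the input. In this article, we remove the limit, the assumptions and the exponential factor. For every corpus of $n$ words we give an ensemble that equals EPL times $1-O(d/n)$, apart from the patterns at the two ends of the corpus. Moreover, every single member of this ensemble reproduces all the rescaled EPL counts with an additive error of at most 49, whatever the corpus, the vocabulary and $d$. An EPL grammar is therefore the maximum likelihood grammar of one segmentation, up to rounding. We also determine, up to absolute constants, how closely a mixture of such grammars can match EPL on whole hypotheses. Finally, we give an ensemble interpretation of the DOP1 estimator, which Shen left open.
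\end{abstract}

\section{Introduction}

Many grammars in natural language processing are learned by extracting every small pattern from the training data and normalizing the counts. Data oriented parsing (DOP) does this with tree fragments \citep{Bod92}, and phrase-based translation does it with phrase pairs \citep{KOM03,ON04}. The patterns overlap, so their counts do not come from any one derivation of the data. The method works well in practice \citep{DGZ06}, yet it has usually been treated as a heuristic, and the DOP1 estimator is known to be biased and inconsistent \citep{Joh02}. A common response has been to replace the estimator, as in \citet{BBS99}, \citet{DBK08} and \citet{MS08}.

\citet{Shen11} set out to explain the estimator instead, and named it exhaustive pattern learning (EPL). He cut the training data at random and averaged the maximum likelihood (MLE) grammars of the resulting segmentations. His main theorem says that the ratio of the ensemble score to the EPL score of a hypothesis tends to $(d/(d+1))^{|\x|}$ as the data grow, where $d$ is the maximum pattern length and $\x$ is the input. To our knowledge, this is still the strongest result of its kind.

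That theorem leaves several gaps. It is asymptotic. It assumes that each pattern has vanishing frequency, and that its appearances never overlap or touch. Its ensemble places more than $1/e$ of its limiting mass on patterns that EPL does not contain, which is the source of the exponential factor. Lastly, it averages each parameter separately. It does not tell us whether the mixture of the models resembles EPL, or whether any one of them does.

In this article, we will close these gaps. Let the corpus have $n$ words, and let $\Delta=d(d+1)/2$.
\begin{itemize}
\item We construct an ensemble that equals EPL times $\rho=(2n-d+1)/(2n+d-1)$ on all but at most $2d$ patterns. No larger factor is possible in general.
\item Every segmentation in this ensemble contains every pattern as a token $1/\Delta$ times as often as EPL counts it, up to an additive error of 49.
\item For hypotheses of $k$ patterns, each seen at least $m$ times, the best worst-case relative error of a mixture is of order $(kd^2/m)^2$. It is of order $k^2d^2/m$ if the prior may not depend on the words. Both statements refer to the range in which these errors are small.
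\end{itemize}
We also treat sentence boundaries and one-to-one reordering, and we show that DOP1 is asymptotically an ensemble up to an explicit weight on each node label.

The main new tool is a random segmentation in which all short spans are equally likely to be tokens, while each random choice affects only a bounded number of tokens. This allows us to apply the rounding method of \citet{BF81}, in the mean-preserving style of \citet{GKPS06} and \citet{Ban19}. The second item above has a qualitative relative in ergodic theory, namely towers of prescribed heights whose bases are independent of a given partition \citep{CMW18,CKS26}. Those results concern measure-preserving systems, whereas we need a uniform error bound on a finite string.

Section~\ref{sec:form} fixes the notation. Section~\ref{sec:just} presents the prior, the theorems and their extensions. Section~\ref{sec:dis} discusses how they relate to Shen's ensemble, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendixes.

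\section{Formalizing the Two Kinds of Grammar}\label{sec:form}

We work with the monotonic translation task of \citet{Shen11}, in which the $i$-th source word is translated into the $i$-th target word.

\subsection{Segmentations and MLE Grammars}

The training data $D$ consist of a source string $x_1\dots x_n$ and a target string $y_1\dots y_n$. The {\bf span} $(i,j]$ covers positions $i+1,\dots,j$. It spells the {\bf pair} $t=(u,v)=(x_{i+1}\dots x_j,\;y_{i+1}\dots y_j)$, whose length is $|t|=j-i$.

A {\bf segmentation} $\s$ partitions $(0,n]$ into spans, called {\bf tokens}. Let $|D_\s|$ be the number of tokens, and let $\#_\s(t)$ be the number of tokens that spell $t$. The MLE grammar of $\s$ is
\[
Pr(t\mid G_{D\s})=\frac{\#_\s(t)}{|D_\s|}.
\]
A {\bf hypothesis} is a sequence of pairs $\h=(t_1,\dots,t_k)$, whose source sides concatenate to the input $\x$. A grammar $G$ gives it the score $Pr(\h\mid G)=\prod_j Pr(t_j\mid G)$.

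\subsection{The EPL Grammar}

Fix $d\ge2$, and let $n\ge 2d+1$. For $|t|\le d$, let $m(t)$ be the number of spans that spell $t$. For longer pairs, let $m(t)=0$. The EPL grammar is
\[
Pr(t\mid G_{D,d})=\frac{m(t)}{Z_d},\qquad Z_d=\sum_t m(t)=\frac{d(2n-d+1)}{2}.
\]
A word far from both ends of $D$ lies in $\Delta=d(d+1)/2$ of the counted spans.

The two ends need some bookkeeping. Let $\beta(t)\in\{0,1,2\}$ be the number of counted appearances of $t$ that touch an end of $D$. We call $t$ a {\bf border pair} if $\beta(t)>0$. There are at most $2d$ border pairs. Define
\[
m^+(t)=m(t)+\beta(t)(d-|t|),\qquad Z^+=\sum_t m^+(t)=Z_d+d(d-1).
\]
If we allow spans to extend beyond $D$, then $m^+(t)$ is the number of spans of length at most $d$ whose intersection with $(0,n]$ spells $t$. Finally, let
\[
\rho=\frac{Z_d}{Z^+}=\frac{2n-d+1}{2n+d-1}\;\ge\;1-\frac dn .
\]

\section{Finite-Sample Justification of Exhaustive Pattern Learning}\label{sec:just}

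We begin with the ensemble models and a new prior. The theorems of approximation come next, followed by matching lower bounds, corollaries, and the case of trees.

\subsection{Two Ensemble Models}

A prior $P$ on segmentations gives two ways to score a hypothesis:
\begin{align*}
L(\h)&=\prod_{j} L(t_j),\quad\text{where } L(t)=\sum_\s P(\s)\,Pr(t\mid G_{D\s}),\\
M(\h)&=\sum_\s P(\s)\,Pr(\h\mid G_{D\s}).
\end{align*}
The first is Shen's {\bf ensemble}, which averages the parameters. The second is the {\bf mixture}, in which each grammar scores the whole hypothesis before we average.

\subsection{A Local Prior Distribution of Segmentation}\label{sec:prior}

We segment the whole integer line, and then intersect the tokens with $(0,n]$. Let $B=d+1$. Each integer $b$ receives an {\bf offset} $c_b\in\{0,\dots,d\}$. The offsets of even index are independent and uniform. Given these, the offsets of odd index are independent, and each is uniform on the values that differ from both of its neighbours.

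The stretch from $bB+c_b$ to $(b+1)B+c_{b+1}$ is called {\bf link} $b$. It is divided into tokens as follows, where $i<j$.
\begin{itemize}
\item If $(c_b,c_{b+1})=(j,i)$, the link is the single token $(bB+j,\,(b+1)B+i]$.
\item If $(c_b,c_{b+1})=(i,j)$, the link consists of the three tokens
\[
(bB+i,\;bB+j],\qquad (bB+j,\;(b+1)B+i],\qquad ((b+1)B+i,\;(b+1)B+j].
\]
\end{itemize}
All these tokens have at most $d$ words. For example, with $d=2$ and $(c_0,c_1,c_2)=(0,2,1)$, link 0 is $(0,2],(2,3],(3,5]$ and link 1 is $(5,7]$. We write $Q_0$ for the resulting distribution on segmentations of $D$.

\begin{lemma}\label{lem:span}
Each span of the integer line of length at most $d$ is a token with probability $1/\Delta$.
\end{lemma}

\begin{proof}
Neighbouring offsets are distinct, and their distribution is invariant under permutations of $\{0,\dots,d\}$. Hence $(c_b,c_{b+1})$ is uniform on the $2\Delta$ ordered pairs of distinct values.

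A span of length at most $d$ has one of two forms, with $0\le i<j\le d$. The span $(bB+i,bB+j]$ is a token exactly when $(c_b,c_{b+1})=(i,j)$ or $(c_{b-1},c_b)=(i,j)$. The span $(bB+j,(b+1)B+i]$ is a token exactly when $(c_b,c_{b+1})$ is $(i,j)$ or $(j,i)$. In both cases we have two disjoint events, each of probability $1/(2\Delta)$.
\end{proof}

Call a distribution $Q$ on segmentations {\bf flat} if $\E_Q[\#_\s(t)]=m^+(t)/\Delta$ for all $t$. By Lemma~\ref{lem:span}, $Q_0$ is flat. We turn a distribution $Q$ into a prior by weighting each segmentation by its number of tokens:
\begin{equation}\label{eq:bias}
P(\s)=\frac{Q(\s)\,|D_\s|}{\E_Q|D_\s|},\qquad\text{so that}\qquad L(t)=\frac{\E_Q[\#_\s(t)]}{\E_Q|D_\s|}.
\end{equation}
Let $P_0$ be the prior obtained from $Q_0$. Like Shen's prior, it depends only on $n$ and $d$.

\subsection{Theorems of Approximation}

The first theorem is about pairs. It puts no condition on how often, or where, they appear.

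\begin{theorem}\label{thm:main}
For every $D$ there is a prior $P_1$ such that the following hold.
\begin{enumerate}
\item[(a)] Under both $P_0$ and $P_1$, every pair has $L(t)=m^+(t)/Z^+$. In particular, every non-border pair, of any length, has
\[
L(t)=\rho\,Pr(t\mid G_{D,d}).
\]
\item[(b)] If $P_1(\s)>0$, then the tokens of $\s$ have at most $d$ words, and every pair $t$ satisfies
\[
\Bigl|\#_\s(t)-\frac{m(t)}{\Delta}\Bigr|\le 49,\qquad
\bigl|Pr(t\mid G_{D\s})-Pr(t\mid G_{D,d})\bigr|\le\frac{100\,d}{n}.
\]
\end{enumerate}
\end{theorem}

Since $Z_d\le dn$, part (b) says that one MLE grammar matches EPL on all counted pairs at once, with relative error at most $100d^2/m(t)$. The second theorem is about hypotheses. If some pair in $\h$ has $m(t_j)=0$, all the scores below vanish, so we exclude this case.

\begin{theorem}\label{thm:hyp}
Let $\h$ consist of $k$ non-border pairs with counts $m_j=m(t_j)\ge m\ge1$, and let $\eta=\sum_j\Delta/m_j\le k\Delta/m$. Under both $P_0$ and $P_1$, we have $L(\h)=\rho^k\,Pr(\h\mid G_{D,d})$. Furthermore,
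\[
\left|\frac{M(\h)}{\rho^k\,Pr(\h\mid G_{D,d})}-1\right|\le
\begin{cases}
768\,k^2\Delta/m & \text{under $P_0$, if } 192\,k^2\Delta\le m,\\[2pt]
(120\,\eta)^2 & \text{under $P_1$, if } 120\,\eta\le1.
\end{cases}
\]
\end{theorem}

The factor $\rho^k$ lies between $1-d|\x|/n$ and $1$. It takes the place of Shen's $(d/(d+1))^{|\x|}$. We have not tried to optimize the numerical constants.

Both theorems rest on the next lemma, which is proved in Appendix A.

\begin{lemma}\label{lem:bal}
For every $D$ there is a flat distribution $Q_1$ such that, whenever $Q_1(\s)>0$,
\[
\Bigl|\#_\s(t)-\frac{m^+(t)}{\Delta}\Bigr|\le48\ \text{ for all } t,\qquad\text{and}\qquad
\Bigl||D_\s|-\frac{Z^+}{\Delta}\Bigr|\le48 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_1$ be obtained from $Q_1$ by (\ref{eq:bias}). Part (a) follows from (\ref{eq:bias}), because $Q_0$ and $Q_1$ are flat.

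Flatness also rules out tokens longer than $d$, so $|D_\s|\ge n/d$. We have $0\le m^+(t)-m(t)\le2(d-1)\le\Delta$ and $0\le Z^+-Z_d\le2\Delta$. Lemma~\ref{lem:bal} therefore gives $|\#_\s(t)-m(t)/\Delta|\le49$ and $\bigl||D_\s|-Z_d/\Delta\bigr|\le50$. With $g=m(t)/Z_d\le1$,
\[
\left|\frac{\#_\s(t)}{|D_\s|}-g\right|
=\frac{\bigl|(\#_\s(t)-m(t)/\Delta)-g\,(|D_\s|-Z_d/\Delta)\bigr|}{|D_\s|}\le\frac{99\,d}{n}.\qedhere
\]
\end{proof}

The identity for $L(\h)$ in Theorem~\ref{thm:hyp} follows by multiplication. The bounds on $M(\h)$ are proved in Appendix B.

\subsection{Theorem of Optimality}

Fix $k$ and $m$, and let $0\le\epsilon<1$. We call a prior {\bf $\epsilon$-accurate} on $D$ if there is a number $\kappa>0$ such that
\[
\left|\frac{M(\h)}{\kappa\,Pr(\h\mid G_{D,d})}-1\right|\le\epsilon
\]
for all hypotheses of $k$ non-border pairs with counts at least $m$. The priors in the next theorem may use tokens of any length.

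\begin{theorem}\label{thm:opt}
Let $m\ge\Delta$, and let $k\ge2$ be even.
\begin{enumerate}
\item[(a)] If all words of $D$ are distinct, then under any prior some non-border pair with $m(t)=1$ has $L(t)\le\rho\,Pr(t\mid G_{D,d})$.
\item[(b)] There is a corpus $D$ on which, for every segmentation $\s$, some pair with $m(t)\ge m$ has
\[
\left|\ln\frac{Pr(t\mid G_{D\s})}{Pr(t\mid G_{D,d})}\right|\ge\frac{\Delta}{18m},
\]
where $\ln0=-\infty$. Every $\epsilon$-accurate prior on this corpus has $\epsilon\ge\frac19\bigl(1-e^{-k\Delta/(18m)}\bigr)^2$.
\item[(c)] Let $n\ge2m(2d-1)+2$. If one prior is $\epsilon$-accurate on all corpora of length $n$, then
\[
\frac{\epsilon}{1-\epsilon}\ge\frac{k^2(\Delta-1)}{8m}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix C. By (a), the factor $\rho$ is exactly the best possible. By (b), the relative error $O(d^2/m)$ of a single grammar and the error $O((kd^2/m)^2)$ of the mixture under $P_1$ are optimal up to absolute constants. By (c), $P_0$ is optimal in the same sense among priors that do not depend on the words.

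\subsection{Corollaries on Conditional Probabilities and Reordering}

Shen's two limits for conditional probabilities now become identities.

\begin{corollary}
Suppose $m(u,v)>0$. Under $P_0$ and $P_1$, if $v$ is neither a prefix nor a suffix of $y_1\dots y_n$, then
\[
\frac{L(u,v)}{\sum_{u'}L(u',v)}=Pr(u\mid v,G_{D,d}).
\]
The same holds with source and target exchanged.
\end{corollary}

\begin{proof}
No pair $(u',v)$ is a border pair, so the factor $\rho$ in Theorem~\ref{thm:main}(a) cancels.
\end{proof}

Next, let $D$ consist of many sentence pairs, each with an arbitrary one-to-one word alignment. We concatenate the source sentences. A span is {\bf admissible} if it lies within one sentence and the target words aligned to it are contiguous. Only admissible spans may be tokens, and only they are counted in $m(t)$.

\begin{corollary}\label{cor:align}
For every such corpus there are a prior and a number $Z^*$ such that
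\[
Z^*L(t)=m(t)\ \text{ if } |t|\ge2,\qquad m(t)\le Z^*L(t)\le\Delta\,m(t)\ \text{ if } |t|=1 .
\]
Every segmentation in the support has $|\#_\s(t)-Z^*L(t)/\Delta|\le48d$ for all $t$. The factor $\Delta$ in the upper bound for one-word pairs cannot be reduced.
\end{corollary}

\begin{proof}
In the construction of Section~\ref{sec:prior}, break each token that is not an admissible span of $D$ into single words, and discard the positions outside $D$. An admissible span of length between $2$ and $d$ is then a token with probability $1/\Delta$. A single word is a token with probability between $1/\Delta$ and $1$. A link now has at most $3d$ tokens in place of 3, so the proof in Appendix A preserves these expected counts with deviations of at most $48d$. Apply (\ref{eq:bias}), and let $Z^*=\Delta\,\E_Q|D_\s|$.

For the last claim, take a one-word sentence and a monotonic sentence of $2d$ words, with all words distinct. Under any prior, the pair in the first sentence has $L=\E[1/|D_\s|]$. The $\Delta$ counted spans that contain the $d$-th word of the second sentence exclude each other, so one of them has $L\le\E[1/|D_\s|]/\Delta$. All these pairs have count 1.
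\end{proof}

In particular, the conditional probabilities of all multi-word phrases remain exact under reordering.

\subsection{Extension to the DOP1 Estimator}\label{sec:dop}

Now let $D$ be a treebank. By a node we mean a nonterminal node. We assume that all roots, and no other nodes, carry the label $S$; a new top node can be added to ensure this. A {\bf fragment} has a top node, which is expanded with all its children. Each of its other nodes is either expanded in the same way, and called {\bf inner}, or left as a substitution {\bf site}.

Fix a set $\mathcal F$ of fragments that includes those of depth one. Let $\#(t)$ be the number of appearances of a fragment $t$, and let $n_A$ be the number of nodes labelled $A$. For $t\in\mathcal F$ with top label $A$, DOP1 sets $Pr(t\mid G_{\rm DOP})=\#(t)/Z_A$, where $Z_A$ is the total count of such fragments. Define
\[
d_A=Z_A/n_A\ge1,\qquad q_A=\frac{d_A}{d_A+1},\qquad p_A=1-q_A .
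\]
The average number $d_A$ of fragments per node will play the role of $d$.

Our prior cuts every root, and cuts each other node independently, with probability $p_A$ if its label is $A$. The cuts divide the trees into fragments. If $N_A$ nodes labelled $A$ are cut, the MLE grammar gives a fragment $t$ with top label $A$ the probability $\#_\s(t)/N_A$, read as 0 when $N_A=0$. We define $L$ and $M$ as before, with derivations as hypotheses.

\begin{theorem}\label{thm:dop}
Let $\h$ be a derivation of a tree $T$ from fragments of $\mathcal F$ that appear in $D$. With $z$ ranging over the non-root nodes of $T$, and $A(z)$ the label of $z$, let
\[
F(T)=d_S\prod_z q_{A(z)},\qquad \tau=\sum_z\frac{d_{A(z)}}{n_{A(z)}} .
\]
Then
\[
(1-\tau)\,L(\h)\;\le\;F(T)\,Pr(\h\mid G_{\rm DOP})\;\le\;e^{2\tau}L(\h).
\]
\end{theorem}

The proof is in Appendix D. Neither $F(T)$ nor $\tau$ depends on the derivation, so the bounds can be summed over these derivations of $T$. If the label counts grow while the $d_A$ stay bounded, then $\tau\to0$ and $L(\h)/Pr(\h\mid G_{\rm DOP})$ is asymptotic to $F(T)$.

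With unrestricted fragments, $\tau$ may be large on a given treebank. In that case we can segment $R$ copies of the treebank independently. This leaves DOP1 and $F$ unchanged and divides $\tau$ by $R$.

\section{Discussion}\label{sec:dis}

Three points help to place these results next to those of \citet{Shen11}.

\subsection{On the Bernoulli Prior}

Shen's prior cuts between neighbouring words independently, with probability $p=1-q$, where $q=d/(d+1)$. Write $L_q$ for its ensemble. His two assumptions are unnecessary for this prior as well.

\begin{proposition}
Every non-border pair with $m(t)\ge1$ satisfies
\[
1-\frac{4d}{n}\le\frac{L_q(t)}{q^{|t|}\,Pr(t\mid G_{D,d})}\le1 .
\]
\end{proposition}

\begin{proof}
Let $\ell=|t|$. An appearance of $t$ is a token with probability $p^2q^{\ell-1}=q^\ell p/d$. Given this event, $|D_\s|=3+X$ with $X\sim\Bin(n-\ell-2,p)$. By linearity of expectation,
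$L_q(t)=m(t)\,(q^\ell p/d)\,\E[1/(3+X)]$.
By Lemma~\ref{lem:inv} in Appendix E, $p\,\E[1/(3+X)]$ lies between $1/(n+3d)$ and $1/n$. The claim follows because $d(n-d)\le Z_d\le dn$.
\end{proof}

Border pairs are a true exception here too. If $t$ appears only at the start of $D$, it is a token with probability $pq^{\ell-1}$, and the same calculation shows that the ratio tends to $d+1$. Shen's statement thus also needs to exclude such pairs.

\subsection{On the Choice of Ensemble Model}

Matching $L$ alone is a weak requirement. Overlapping block counts are sums of non-overlapping block counts over all shifts, a standard device in information theory \citep{Shi96}. For each $\ell\le d$, take the $\ell$ segmentations that cut with period $\ell$, and give each the prior probability $\lambda^\ell|D_\s|/Z_d$. These sum to 1 when $\sum_{\ell\le d}\lambda^\ell(n+\ell-1)=Z_d$, and this equation has a solution $\lambda\in[\rho,1]$.

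Under this prior, $L(\h)=\lambda^{|\x|}Pr(\h\mid G_{D,d})$ for all hypotheses without border pairs, so the two scores rank them identically. However, $M(\h)=0$ as soon as such a hypothesis has pairs of two different lengths, and no member of the ensemble resembles EPL. Theorems~\ref{thm:main}(b) and \ref{thm:hyp} are what distinguish $P_0$ and $P_1$ from a prior of this kind.

We stress that the grammar in Theorem~\ref{thm:main}(b) maximizes the likelihood given its segmentation. The segmentation itself is chosen to balance the counts, and we do not claim that it maximizes the likelihood.

\subsection{On the Label Weights in DOP1}

When the input determines the multiset of node labels, $F(T)$ is constant over its parses. Theorem~\ref{thm:dop} then justifies DOP1 in Shen's sense. In general $F(T)$ varies, and no other prior removes it, as we can see from an example in the spirit of \citet{Joh02}.

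Let the treebank consist of copies of two trees $T_1$ and $T_2$ over the same sentence, with relative frequencies $\pi_1$ and $\pi_2$. Give all non-root nodes of the two trees different labels, and let $\mathcal F$ contain all fragments. The first fragment of a derivation then determines the tree. Hence every MLE grammar generates $T_i$ with probability $\pi_i$. So does $M$ under any prior, and so does $L$ under any prior that always cuts each label at least once.

Let $C_z$ be the number of fragments with top node $z$, and let $C_i$ be its value at the root of $T_i$. DOP1 generates $T_i$ with probability $\pi_iC_i/d_S$. We have $d_{A(z)}=C_z$ at non-root nodes, and $C_z=\prod_y(1+C_y)$ over the nonterminal children $y$ of $z$. The product defining $F$ therefore telescopes to $F(T_i)=d_S/C_i$, which is exactly the correction required. For the left-branching and the balanced binary trees over four preterminals, $C_1=22$ and $C_2=25$, so the correction is not a function of the input.

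\section{Conclusion}\label{sec:conc}

We have shown that, on any corpus for monotonic translation, the EPL grammar is the MLE grammar of a single segmentation up to a bounded rounding of the counts. Such segmentations form an ensemble that reproduces EPL with the best possible factor, and their mixture approximates it at the best possible rate. For DOP1, the ensemble interpretation holds with one explicit weight per label.

Many-to-many alignments, unaligned words and phrases with gaps are not covered by Corollary~\ref{cor:align}. They remain open, as does the best constant in Theorem~\ref{thm:main}(b).

\section*{Appendix A. Proof for Lemma~\ref{lem:bal}}

We use a multiple-choice form of the theorem of \citet{BF81}; see also \citet{DS03} and \citet{Ban19}. The argument is standard, and we include it in the form that we need.

\begin{lemma}\label{lem:round}
Let $\omega_1,\dots,\omega_R$ be random variables with finitely many values. Let $V_r(\omega_r)$ be nonnegative vectors of a common finite dimension, each with coordinate sum at most $c$, where $c>0$. There is a joint distribution of the $\omega_r$, with the given marginals, under which every coordinate of $\sum_r(V_r-\E V_r)$, and also its coordinate sum, is always at most $2c$ in absolute value.
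\end{lemma}

\begin{proof}
Append to each vector its coordinate sum as one more coordinate. Two vectors with sums $a,a'\le c$ are now at $\ell_1$ distance at most $a+a'+|a-a'|\le2c$.

We maintain probability vectors $\pi_r$, starting from the given marginals. Let $F_r$ be the support of $\pi_r$, and let $K=\sum_r(|F_r|-1)$. The value and the width of coordinate $i$ are
\[
y_i=\sum_r\sum_\omega\pi_r(\omega)V_{r,i}(\omega),\qquad
w_i=\sum_r\Bigl(\max_{F_r}V_{r,i}-\min_{F_r}V_{r,i}\Bigr).
\]
Suppose $K>0$, and fix $\omega_r^0\in F_r$ for each $r$. Then
\[
\sum_iw_i\le\sum_r\sum_{\omega\in F_r\setminus\{\omega_r^0\}}\|V_r(\omega)-V_r(\omega_r^0)\|_1\le2cK .
\]
So fewer than $K$ coordinates have $w_i>2c$. The perturbations $\delta=(\delta_r)$, where $\delta_r$ is supported on $F_r$ and sums to zero, form a space of dimension $K$. Hence some $\delta\ne0$ leaves $y_i$ unchanged for all these coordinates.

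Take the largest $\alpha,\alpha'>0$ for which $\pi+\alpha\delta$ and $\pi-\alpha'\delta$ are nonnegative. Move to the first with probability $\alpha'/(\alpha+\alpha')$, and to the second otherwise. This preserves the expectation of $\pi$, enlarges no support, and decreases $K$. We repeat until $K=0$. Each $\pi_r$ is then a point mass, and its location has the required marginal.

The value $y_i$ does not change while $w_i>2c$. From the first time that $w_i\le2c$, it stays in the interval $[\sum_r\min_{F_r}V_{r,i},\ \sum_r\max_{F_r}V_{r,i}]$ given by the supports at that time. This interval has length at most $2c$, which bounds the total change.
\end{proof}

Now let $Y_b$ be the vector, indexed by pairs, that counts the tokens of link $b$ after intersection with $(0,n]$. It is a function of $(c_b,c_{b+1})$, and its coordinate sum is at most 3. The vector $Y=\sum_bY_b$ has coordinates $\#_\s(t)$ and coordinate sum $|D_\s|$. Only finitely many links can meet $D$, so all sums below are finite. We choose the offsets in two stages.

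{\bf Stage 1.} Let $\mathbf c=(c_{4r})_r$. In the original process, the conditional distribution of $(c_{4r-2},\dots,c_{4r+2})$ given $\mathbf c$ depends only on $c_{4r}$. Therefore
\[
\E_{Q_0}[Y\mid\mathbf c]=\sum_rV_r(c_{4r}),\qquad
V_r(c_{4r})=\E_{Q_0}[Y_{4r-2}+Y_{4r-1}+Y_{4r}+Y_{4r+1}\mid c_{4r}].
\]
Each $V_r$ is nonnegative, with coordinate sum at most 12. We draw $\mathbf c$ from the joint distribution given by Lemma~\ref{lem:round} for uniform marginals. Then $\sum_rV_r(c_{4r})$ has mean $\E_{Q_0}Y$. It differs from this mean by at most 24 in each coordinate and in the coordinate sum.

{\bf Stage 2.} Fix $\mathbf c$. Give $\omega_r=(c_{4r+1},c_{4r+2},c_{4r+3})$ its conditional distribution given $\mathbf c$ in the original process, and let $V_r'(\omega_r)=Y_{4r}+\dots+Y_{4r+3}$. Again the coordinate sums are at most 12. We draw the $\omega_r$ jointly by Lemma~\ref{lem:round}. Neighbouring offsets are still distinct, so they define a segmentation. Its count vector $Y=\sum_rV'_r$ has conditional mean $\E_{Q_0}[Y\mid\mathbf c]$, and differs from it by at most 24 in the same sense.

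Let $Q_1$ be the distribution of this segmentation. Then $\E_{Q_1}Y=\E_{Q_0}Y$, so $Q_1$ is flat. The two deviations add up to at most 48. \qed

\section*{Appendix B. Proof for Theorem~\ref{thm:hyp}}

Let $Q$ be $Q_0$ or $Q_1$. Write $X_0=|D_\s|$, and $X_j=\#_\s(t_j)$ for $1\le j\le k$. Their means under $Q$ are $\mu_0=Z^+/\Delta$ and $\mu_j=m_j/\Delta$. Since $Z^+\ge dn\ge2m_j$, we have $\mu_0\ge2\mu_j$ for $j\ge1$. Let $\xi_j=X_j/\mu_j-1$, which has mean zero. By (\ref{eq:bias}),
\begin{equation}\label{eq:ratio}
\frac{M(\h)}{L(\h)}=\E_Q\Bigl[(1+\xi_0)^{-(k-1)}\prod_{j=1}^k(1+\xi_j)\Bigr].
\end{equation}
Define $\varphi(z)=e^z-1-z$ and $U=3(k-1)|\xi_0|+\sum_{j=1}^k|\xi_j|$.

Each of the $2k-1$ factors in (\ref{eq:ratio}) can be written as $1+l+r$, where $\E_Ql=0$, $|l|\le\sigma$ and $|r|\le\varphi(\sigma)$. For $1+\xi_j$, take $l=\xi_j$, $r=0$ and $\sigma=|\xi_j|$. For $(1+\xi_0)^{-1}$, take $l=-\xi_0$, $r=\xi_0^2/(1+\xi_0)$ and $\sigma=3|\xi_0|$. In this case $X_0\ge n/d$ gives
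\[
1+\xi_0\ge\frac{n(d+1)}{d(2n+d-1)}\ge\frac13,
\]
so that $0\le r\le3\xi_0^2\le\sigma^2/2\le\varphi(\sigma)$.

Expand the product, and compare it term by term with $\prod(1+\sigma+\varphi(\sigma))=e^U$. This shows that it differs from $1+\sum l$ by at most $e^U-1-U$. Taking expectations,
\begin{equation}\label{eq:phi}
\left|\frac{M(\h)}{L(\h)}-1\right|\le\E_Q\,\varphi(U).
\end{equation}

{\bf The prior $P_1$.} By Lemma~\ref{lem:bal}, $|\xi_j|\le48\Delta/m_j$ and $|\xi_0|\le24\Delta/m_j$ for every $j\ge1$. Thus $U\le120\eta$. The bound follows from (\ref{eq:phi}), since $\varphi(z)\le z^2$ for $|z|\le1$.

{\bf The prior $P_0$.} Links $2r$ and $2r+1$ are determined by $(c_{2r},c_{2r+1},c_{2r+2})$. These triples are independent as $r$ ranges over the even integers, and likewise over the odd integers. So each $X_j$, including $X_0$, is a sum of two parts, and each part is a sum of independent variables with values in $[0,6]$. Such a variable $V$ satisfies, for $|\theta|\le1/6$,
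\[
\E e^{\theta V}\le1+\theta\,\E V+\theta^2\,\E V^2\le\exp(\theta\,\E V+6\theta^2\,\E V).
\]
Applying the Cauchy--Schwarz inequality to the two parts, we get
\[
\E e^{\theta(X_j-\mu_j)}\le\exp(12\theta^2\mu_j)\qquad\text{for }|\theta|\le1/12 .
\]
Since $\mu_j\ge m/\Delta\ge192k^2$, we may take $\theta=\pm4k/\mu_j$. This gives $\E e^{\pm4k\xi_j}\le\exp(192k^2\Delta/m)$. Finally, $U$ is a sum of fewer than $4k$ terms of the form $|\xi_j|$, so
\begin{align*}
\E\varphi(U)&\le\max_{0\le j\le k}\E\varphi(4k|\xi_j|)&&\text{\{convexity, $\varphi(0)=0$\}}\\
&\le\max_{0\le j\le k}\E\bigl[e^{4k\xi_j}+e^{-4k\xi_j}-2\bigr]&&\{\varphi(|z|)\le\varphi(z)+\varphi(-z)\}\\
&\le2\bigl(e^{192k^2\Delta/m}-1\bigr)\\
&\le768\,k^2\Delta/m&&\{e^z-1\le2z\text{ on }[0,1]\}.
\end{align*}
With (\ref{eq:phi}), this completes the proof. \qed

\section*{Appendix C. Proof for Theorem~\ref{thm:opt}}

Here $\E$ is the expectation over $\s$ under the prior in question.

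{\bf Part (a).} As the words are distinct, we identify pairs with spans. Let $\theta$ be the minimum of $L$ over the $Z_d-2d$ spans of length at most $d$ that touch neither end. Let $\psi=\E[1/|D_\s|]$ and $\omega=L((0,n])$.

Every word lies in exactly one token, so $L$ sums to $\psi$ over the spans that contain any given word. Word $d+1$ lies in $(0,n]$ and in $\Delta$ of the spans defining $\theta$. Hence $\psi\ge\Delta\theta+\omega$. The spans that touch an end have total mass $2\psi-\omega\ge2\Delta\theta$. Since $L$ sums to 1,
\[
1\ge(Z_d-2d+2\Delta)\,\theta=Z^+\theta .
\]
Therefore $\theta\le1/Z^+=\rho/Z_d$.

{\bf The corpora for (b) and (c).} Let $W$ and $W'$ be strings of $2d-1$ word pairs each, with all $4d-2$ word pairs distinct. The corpus consists of consecutive slots, each holding $W$ or $W'$, with one or more copies of a further filler word at each end. Number the spans of length at most $d$ that contain the middle position of a slot by $i=1,\dots,\Delta$. They lie inside the slot, and at most one of them is a token. Let span $i$ spell $t_i$ in $W$ and $t_i'$ in $W'$. These are non-border pairs, and each appears exactly once per copy of its string.

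{\bf Part (b).} Use $m$ copies of $W$ and $m'=m+\lfloor\Delta/3\rfloor$ copies of $W'$. Since $\Delta\ge3$, we have $m+\Delta/6\le m'\le m+\Delta/3$. Define
\[
R_i=\frac{Pr(t_i\mid G_{D\s})}{Pr(t_i\mid G_{D,d})},\qquad
R'=\frac{Pr(t'_1\mid G_{D\s})}{Pr(t'_1\mid G_{D,d})},\qquad \gamma=\frac{\Delta}{9m}.
\]
Fix $\s$, and let $a_i=\#_\s(t_i)$ and $a'=\#_\s(t_1')$. As $\sum_ia_i\le m$, at least half of the indices have $a_i\le2m/\Delta$. Consider such an index, and suppose first that $a_i,a'>0$. These are integers, so either $a'/a_i\le1$ or $a'/a_i\ge1+\Delta/(2m)$. Thus $R'/R_i=(a'/a_i)(m/m')$ is at most $m/m'$ or at least $(m+\Delta/2)/m'$. In both cases,
\[
\left|\ln\frac{R'}{R_i}\right|\ge\frac{\Delta/6}{m+\Delta/2}\ge\gamma .
\]
So one of $|\ln R_i|$ and $|\ln R'|$ is at least $\gamma/2$. This is also true if $a_i$ or $a'$ is zero, which proves the first claim.

Let $\zeta=(1-e^{-k\gamma/2})^2$. For the same indices we have $(R_i^{k/2}-R'^{\,k/2})^2\ge\zeta R'^{\,k}$, and this too remains true if $a_i$ or $a'$ is zero. Hence, for every $\s$,
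\[
\frac1\Delta\sum_i\bigl(R_i^{k}-2R_i^{k/2}R'^{\,k/2}+R'^{\,k}\bigr)\ge\frac\zeta2\,R'^{\,k}.
\]
The expectation of each monomial here is $M(\h)/Pr(\h\mid G_{D,d})$ for a hypothesis of $k$ pairs with counts at least $m$. For an $\epsilon$-accurate prior, it lies between $\kappa(1-\epsilon)$ and $\kappa(1+\epsilon)$. Therefore $4\epsilon\ge\zeta(1-\epsilon)/2$, and so $\epsilon\ge\zeta/(8+\zeta)\ge\zeta/9$.

{\bf Part (c).} Fix the positions of $2m$ slots. Put $W$ in a set $J$ of $m$ slots, and $W'$ in the others. Let $g_i$ be the number of slots in which span $i$ is a token. It depends on $\s$ but not on $J$, and $\sum_ig_i\le2m$. Let $a=\#_\s(t_1)$ and $a'=\#_\s(t_1')$, so that $a+a'=g_1$. Define
\[
H_J=\E\left[\frac{(a^{k/2}-a'^{\,k/2})^2}{|D_\s|^k}\right],\qquad
I=\sum_{i=2}^{\Delta}\E\left[\frac{(g_1/2)^{k-1}(g_i/2)}{|D_\s|^k}\right].
\]
The prior is the same for all $J$, so $I$ does not depend on $J$.

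All the pairs $t_i,t_i'$ have count $m$. By accuracy, there is $K_J>0$ such that $M(\h)$ is within $\epsilon K_J$ of $K_J$ for every hypothesis of $k$ such pairs. Expanding the square gives $H_J\le4\epsilon K_J$. Since $g_i=\#_\s(t_i)+\#_\s(t_i')$, each term of $I$ is an average of such values $M(\h)$. Hence $I\ge(\Delta-1)(1-\epsilon)K_J>0$, and
\begin{equation}\label{eq:HJ}
(\Delta-1)(1-\epsilon)\,H_J\le4\epsilon I\qquad\text{for every }J.
\end{equation}

Now choose $J$ uniformly. For fixed $\s$, the count $a$ is hypergeometric with mean $g_1/2$, and
\[
\E_J(a-a')^2=\frac{g_1(2m-g_1)}{2m-1}\ge\frac{g_1}{2m}\sum_{i\ge2}g_i .
\]
The binomial expansion of $a^{k/2}$ and $a'^{\,k/2}$ around $g_1/2$ gives
\[
|a^{k/2}-a'^{\,k/2}|\ge\frac k2\,(g_1/2)^{k/2-1}\,|a-a'| .
\]
Together these yield $\E_JH_J\ge k^2I/(2m)$. We average (\ref{eq:HJ}) over $J$ and cancel $I$ to obtain the claim. \qed

\section*{Appendix D. Proof for Theorem~\ref{thm:dop}}

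For a fragment $t$ of $\h$ with top label $A$, define
\[
w(t)=\prod_{z\text{ inner}}q_{A(z)}\prod_{z\text{ site}}p_{A(z)},\qquad
L^*(t)=\frac{\#(t)\,w(t)}{n_A}=d_A\,w(t)\,Pr(t\mid G_{\rm DOP}).
\]
If all cut probabilities were $1/2$, $L^*$ would be the estimator of \citet{BBS99}.

Multiply the factors $d_Aw(t)$ over the fragments of $\h$. The root of $T$ contributes $d_S$. A node labelled $A$ that is inner in some fragment contributes $q_A$. Any other node is a site of one fragment and the top of another, so it contributes $p_Ad_A=q_A$ as well. Hence
\begin{equation}\label{eq:dop}
\prod_jL^*(t_j)=F(T)\,Pr(\h\mid G_{\rm DOP}).
\end{equation}

It remains to compare $L^*$ with $L$. If $A=S$, then $N_S=n_S$ and $L(t)=L^*(t)$. Otherwise, suppose that $t$ has $f$ sites and $i$ inner nodes labelled $A$. A given appearance of $t$ is one of the fragments of the segmentation with probability $p_Aw(t)$. Given this event, $N_A=1+f+X$ with $X\sim\Bin(n_A-1-f-i,\,p_A)$. By linearity of expectation,
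\[
L(t)=L^*(t)\;n_Ap_A\,\E\Bigl[\frac1{1+f+X}\Bigr].
\]
Lemma~\ref{lem:inv} and $q_A/p_A=d_A$ give
\[
1+\frac{fd_A-i}{n_A}\le\frac{L^*(t)}{L(t)}\le1+\frac{(f+1)d_A-i}{n_A}.
\]
The ratio is thus at least $1-i/n_A>0$ and at most $\exp((f+1)d_A/n_A)$.

A non-root node of $T$ is counted at most once as an inner node, at most once as a site, and at most once as a top node. Since $d_A\ge1$, the product of the ratios over $\h$ lies between $1-\tau$ and $e^{2\tau}$. With (\ref{eq:dop}), this proves the theorem. \qed

\section*{Appendix E. Lemma~\ref{lem:inv} and its Proof}

\begin{lemma}\label{lem:inv}
Let $X\sim\Bin(K,p)$ with $p>0$, and let $a\ge1$ be real. Then
\[
\frac1{a+Kp}\le\E\Bigl[\frac1{a+X}\Bigr]\le\frac1{a-1+(K+1)p}.
\]
\end{lemma}

\begin{proof}
These are standard bounds on an inverse moment. The lower bound is Jensen's inequality. For the upper bound, assume $a>1$; the case $a=1$ follows by continuity. Add one independent trial to $X$ to obtain $Y\sim\Bin(K+1,p)$ with $Y\le X+1$. For any function $f$, we have $\E[Yf(Y)]=(K+1)p\,\E f(X+1)$. With the decreasing function $f(y)=1/(a-1+y)$,
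\[
1=(a-1)\,\E f(Y)+\E[Yf(Y)]\ge\bigl(a-1+(K+1)p\bigr)\,\E f(X+1).\qedhere
\]
\end{proof}

\end{document}
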